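# The Price of an Unknown Mean in Volatility Estimation with Symmetric Unimodal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the error density of a non-parametric autoregression is known, smooth and symmetric, local likelihood estimates the volatility equally well whether or not the mean is known. We ask how far this extends without smoothness of the density. The mean and the log-volatility are bounded Hölder functions of orders $\alpha\ge\beta$. The known error density is bounded, symmetric and unimodal, with finite variance, and the transition density is bounded below near the point of estimation. We show that ignorance of the mean multiplies the minimax root mean square error by at most $n^{\kappa+o(1)}$, where
$$\kappa=\frac{\beta\,(2\beta-\alpha)_+}{2(\alpha+1)(\beta+1)(2\beta+1)},$$
and that some density attains this factor along a subsequence. Thus the mean costs only a factor $n^{o(1)}$ for all such densities exactly when $\alpha\ge2\beta$. We also find the minimax rate for each density up to $n^{o(1)}$, under an extra condition at the mode when the mean is unknown. If the density may be unbounded, no Hölder order of the mean is enough.

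KEY WORDS: Non-parametric, volatility, adaptiveness, minimax lower bound, non-regular errors

## 1 Introduction

A variance function can usually be estimated as accurately without knowledge of the mean as with it. Fan and Yao (1998) prove this for a residual-based estimator in time series. In regression, following Hall and Carroll (1989), Wang *et al* (2008) and Shen *et al* (2020) find the smoothness needed over classes of error laws that contain the Gaussian. If the mean and variance have Hölder orders $\alpha$ and $\beta$, the known-mean rate $n^{-\beta/(2\beta+1)}$ is retained when $\alpha\ge\beta/(4\beta+2)$. In that theory only a very rough mean does harm.

Avramidis (2002) takes the error density as known and uses local maximum likelihood. Under regularity conditions, his Proposition 1 shows that symmetry of the density makes the variance estimator adaptive to the mean. Knowledge of the density is worth most outside those conditions, where it improves the rate. For example, uniform multiplicative errors allow the rate $n^{-\beta/(\beta+1)}$ (Chichignoud 2012). Non-regular regression errors are also studied by Jirak, Meister and Reiß (2014) and Baraud, Birgé and Sart (2017). For a single location parameter, Compton and Valiant (2025) nearly attain the two-point bound for every known unimodal density, and Gupta *et al* (2022) use the Fisher information of a smoothed density. To our knowledge, the cost of an unknown mean over a general class of non-regular symmetric densities has not been determined.

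We find that symmetry does not secure even the known-mean rate, and that a mean *smoother* than the volatility can do harm. For bounded symmetric unimodal densities and $\alpha\ge\beta$, we obtain the exact worst-case exponent of the loss. It vanishes if and only if $\alpha\ge2\beta$. For instance, take $\alpha=\beta=2$. There is a continuous positive density, infinitely differentiable except at the origin, whose rates along a subsequence are $n^{-4/9+o(1)}$ with the mean known and $n^{-2/5+o(1)}$ without it. These densities have infinite Fisher information, so they mark the limits of Avramidis's proposition and do not contradict it.

The reason is as follows. Suppose the density falls sharply at $\pm x$, with $x$ small. A relative change $r$ in volatility moves these falls by only $rx$. An error in the mean can be far smaller than $r$ and still blur that movement. Symmetry cancels the first-order effect of the error but does not remove the blur.

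Section 2 gives the model and the moduli that determine the rates. Sections 3 and 4 treat known and unknown means, and section 5 constructs three examples. The Appendix contains the conditions and proofs. Our results concern powers of $n$. They do not determine constants or logarithmic factors.

## 2 The model and the information moduli

We observe $Y_0,\dots,Y_n$ from the stationary chain
$$Y_t=m(Y_{t-1})+\sigma(Y_{t-1})\varepsilon_t,\qquad \sigma=e^{s},\tag{1}$$
where the $\varepsilon_t$ are i.i.d. with known density $f$. The functions $m$ and $s$ range over bounded Hölder balls of orders $\alpha$ and $\beta$. For a fixed point $y$ define
$$\mathcal R_n=\inf_{\hat\sigma^2}\ \sup_{m,s}\ \big\{E(\hat\sigma^2-\sigma^2(y))^2\big\}^{1/2}.$$
Let $\mathcal R_n^0\le\mathcal R_n$ be the same quantity when the estimator may depend on $m$. We call the problem *rate-adaptive* if $\mathcal R_n/\mathcal R_n^0=n^{o(1)}$.

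Put $g=\sqrt f$. Errors $\delta$ in location and $r$ in scale move a point $x\ge0$ by about $\ell(x)=\delta+rx$. Write $\Delta(x)=g(x)-g(x+\ell(x))$ and define
$$A(\delta)=\int_0^\infty\{g(x)-g(x+\delta)\}^2dx,\qquad B(r,\delta)=\int_0^\infty\Big(\frac{rx}{\ell(x)}\Big)^2\Delta(x)^2dx.\tag{2}$$
Here $A(\delta)$ and $B(r,0)$ are squared Hellinger moduli for location and scale. The ratio $B(r,\delta)/r^2$ plays the role of Fisher information for scale, with $g'$ replaced by a difference quotient of step $\ell(x)$.

Define $\delta_n$, $r_n$ and $\bar r_n$ by
$$n\delta_n^{1/\alpha}A(\delta_n)=1,\qquad nr_n^{1/\beta}B(r_n,0)=1,\qquad n\bar r_n^{1/\beta}B(\bar r_n,\delta_n)=1.\tag{3}$$
The solutions are unique, because $A$ and $B(\cdot,\delta)$ are positive, continuous and non-decreasing.

## 3 Minimax rate when the mean function is known

**Theorem 1** *Suppose that conditions C1–C3 in the Appendix hold. In particular, $f$ is bounded, symmetric and unimodal. Then, for some $c>0$ and all large $n$,*
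$$c\,r_n\le\mathcal R_n^0\le r_n\,n^{o(1)}.$$

Lemma 1 below gives $cr^2\le B(r,0)\le r/2$. The rate therefore lies between $n^{-\beta/(\beta+1)}$ and $n^{-\beta/(2\beta+1)}$. The first value occurs when $f$ has a jump. The second occurs for Gaussian and Student errors, and for $\beta=2$ it is the rate of local linear maximum likelihood.

## 4 Minimax rate when the mean function is unknown

An unknown mean blurs the error density at resolution $\delta_n$.

**Theorem 2** *Under C1–C3, which include $\alpha\ge\beta$,*
$$\mathcal R_n\ge\bar r_n\,n^{-o(1)}.$$
*If the condition C4 at the mode also holds, then $\mathcal R_n\le\bar r_n\,n^{o(1)}$.*

Our main result gives the largest possible loss. It does not need C4.

**Theorem 3** *Let $\alpha\ge\beta$ and*
$$\kappa=\frac{\beta\,(2\beta-\alpha)_+}{2(\alpha+1)(\beta+1)(2\beta+1)}.$$
*Under C1–C3,*
$$\limsup_{n\to\infty}\frac{\log(\mathcal R_n/\mathcal R_n^0)}{\log n}\le\kappa.$$
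*Equality holds for some density satisfying C1–C2 that is continuous, positive and infinitely differentiable away from the origin. Hence the problem is rate-adaptive for every density satisfying C1–C2 if and only if $\alpha\ge2\beta$.*

A loss can occur only if $f$ is irregular at its mode.

**Proposition 1** *Under C1–C3, if $f$ is Lipschitz in a neighbourhood of the origin, then the problem is rate-adaptive.*

Boundedness of $f$ cannot be dropped from theorem 3.

**Theorem 4** *There is a positive, symmetric, unimodal density with Gaussian tails, unbounded at the origin and infinitely differentiable elsewhere, such that for all $\alpha,\beta>0$,*
$$\mathcal R_n^0\le n^{-\beta/(\beta+1)+o(1)},\qquad \mathcal R_n\ge n^{-\beta/(2\beta+1)-o(1)}.$$

## 5 Examples

Let $S$ be smooth and non-increasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. The first two examples have the form
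$$g(x)=c\Big\{e^{-x^2/4}+\sum_{j\ge1}j^{-2}S\Big(\frac{|x|-x_j}{w_j}\Big)\Big\},\qquad 0<w_j\le x_j\le1,\quad x_j\downarrow0.$$
Such densities satisfy C1–C2, and are continuous, positive and smooth away from zero. We show in the Appendix that, for small $r$ and $\delta$,
$$c\sup_{j:\,x_j\ge2\delta}\frac{j^{-4}x_j^2}{\delta+rx_j+w_j}\le\frac{B(r,\delta)}{r^2}\le C+C\sup_j\frac{x_j^2}{\delta+rx_j+w_j},\tag{4}$$
$$\int_\delta^\infty\{g(x)-g(x+\delta)\}^2dx\ge c\sup_{j:\,x_j\ge2\delta}\frac{j^{-4}\delta^2}{\delta+w_j}.\tag{5}$$

**Example 1** Fix $q\in(1,2)$, and take $x_j=2^{-j}$ and $w_j=x_j^{q/(q-1)}$. Choosing $x_j\asymp\delta^{1/2}$ in (5), and using $A(\delta)\le f(0)\delta$, gives C4 and $\delta_n=n^{-\alpha/(\alpha+1)+o(1)}$.

The supremum on the right of (4) is attained, up to constants, at $x_j\asymp\max(\delta^{1-1/q},r^{q-1})$. Thus $B(r,\delta)$ equals $\min(r^q,r^2\delta^{1-2/q})$ up to logarithmic factors. By theorems 1 and 2, $\mathcal R_n^0=n^{-a_0+o(1)}$ and $\mathcal R_n=n^{-\min(a_0,a_1)+o(1)}$, where
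$$a_0=\frac{\beta}{q\beta+1},\qquad a_1=\frac{\beta}{2\beta+1}\cdot\frac{2\alpha+q}{q(\alpha+1)}.$$
We have $a_1<a_0$ exactly when $\alpha<q\beta$. So every value between $\beta$ and $2\beta$ is the threshold for some fixed density, and below it the loss occurs at all large $n$.

**Example 2** Let $\beta\le\alpha<2\beta$. Take $n_j=2^{j!}$, $x_j=n_j^{-\alpha/(2\alpha+2)}$ and $w_j=n_j^{-2}$, and consider $n=n_j$.

On the right of (4), terms with index below $j$ are at most $n_{j-1}^2=n^{o(1)}$. At $\delta=\delta_n$ the other terms are bounded, since $\delta_n\ge cn^{-\alpha/(\alpha+1)}=cx_j^2$. Hence $\bar r_n\ge n^{-\beta/(2\beta+1)-o(1)}$.

On the other hand, $B(r,0)\ge cj^{-4}rx_j$ for $r\ge1/n$, so $r_n\le(nx_j)^{-\beta/(\beta+1)}n^{o(1)}$. The two exponents differ by
$$\frac{\beta}{\beta+1}\cdot\frac{\alpha+2}{2\alpha+2}-\frac{\beta}{2\beta+1}=\kappa.$$
Theorem 1 and the lower bound in theorem 2 give $\mathcal R_n/\mathcal R_n^0\ge n^{\kappa-o(1)}$ along $n_j$.

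**Example 3** Let $U$ be uniform on $[-1,1]$. Let $\xi$ be independent of $U$, with a smooth even density supported on $[-1,1]$ that has finite Fisher information. With probability $1/2$ take $\varepsilon$ standard normal. With probability $p_j=3/(\pi j)^2$ take
$$\varepsilon=U\exp(-j^2+2^{-j}\xi),\qquad j\ge1.$$
This is the density of theorem 4. Its sharpest falls lie so close to zero that a mean of any Hölder order can hide them.

| Error density | Known mean | Unknown mean |
|---|---|---|
| Gaussian, or Student with finite variance | 2/5 | 2/5 |
| With a jump, Lipschitz near 0, under C1–C2 | 2/3 | 2/3 |
| Example 1, $q=3/2$ | 1/2 | 22/45 |
| Example 2, along $n_j$ | 4/9 | 2/5 |
| Example 3 | at least 2/3 | at most 2/5 |

Table 1: Exponent $a$ in the minimax rate $n^{-a+o(1)}$ for $\alpha=\beta=2$

## Appendix

### Regularity conditions

Let $\mathcal H(\gamma,L)$ consist of the functions on $\mathbb R$ whose derivatives of orders $0,\dots,d=\lceil\gamma\rceil-1$ are bounded by $L$, the last being $(\gamma-d)$-Hölder with constant $L$.

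**C1** The density $f$ is even, bounded and non-increasing on $[0,\infty)$, and has finite variance. We take it right-continuous on $[0,\infty)$.

**C2** $f(x)>0$ for some $x>e^L(|y|+L)$.

**C3** $m\in\mathcal H(\alpha,L)$ and $s\in\mathcal H(\beta,L)$, where $\alpha\ge\beta>0$ and $L>0$ are known.

**C4** For every $\eta>0$, as $\delta\to0$,
$$A(\delta)=O\Big(\delta^{-\eta}\int_\delta^\infty\{g(x)-g(x+\delta)\}^2dx\Big).$$

**Remarks** C2 holds whenever $f$ is positive. It bounds the transition density below on a fixed interval $W_0$ around $y$, uniformly in the starting state. This also gives a unique stationary law. C4 excludes spikes at the mode that are much narrower than $\delta$ and dominate $A(\delta)$. Rescaling the examples to unit variance changes only constants. Unimodality is used throughout, and we do not know the threshold without it.

Constants $c,C$ may depend on $f,\alpha,\beta,L,y$ and on a fixed $\eta\in(0,\beta/(8\beta+4))$. We put $\Lambda=n^\eta$ and take $n$ large. The constant in an exponent $O(\eta)$ depends only on $\alpha$ and $\beta$. Since $\eta$ is arbitrary, bounds up to $n^{O(\eta)}$ suffice.

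### Proof of theorem 1

We first prove five lemmas. They allow for an unknown mean, since they are also used for the other theorems.

Let $\mu=-df$ and $\nu=-dg$ on $(0,\infty)$, and put $I_x=(x,x+\ell(x)]$. Then $\Delta(x)=\nu(I_x)$ and $\Delta(x)^2\le\mu(I_x)$. For $a\ge\delta$ we have $\{x:a\in I_x\}=[\frac{a-\delta}{1+r},a)$. Hence, for $r\le1$,
$$\int_0^\infty\frac{1\{a\in I_x\}}{\ell(x)}\,dx\ \text{ is at most 1 for all $a$, and at least $\tfrac12$ for }a\ge\delta.\tag{6}$$

**Lemma 1** *Under C1, the following hold for small $r,\delta,\delta'$.*

a. *$B(r,\delta)\ge cr^2$ and $\int_\delta^\infty\{g(x)-g(x+\delta)\}^2dx\ge c\delta^2$. Also $\int(\delta/\ell)\Delta^2\le f(0)\delta$ and $\int(rx/\ell)\Delta^2\le r/2$.*

b. *$\int\Delta^2\le4A(\delta)+4B(r,\delta)$.*

c. *If $\delta\le\delta'$, then $B(r,\delta')\le CB(r,\delta)$. If also $\delta>0$, then $B(r,\delta)\le(\delta'/\delta)^2B(r,\delta')$.*

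d. *If $\rho\le r/2$ and $x_0\ge\delta$, then*
$$B(\rho,0)\le\frac{16\rho}{r}\int_{x_0}^\infty\frac{rx}{\ell}\Delta^2\,dx+4f(0)\rho x_0.$$

*Proof.* a. Choose $0<a_1<a_2$ with $\nu[a_1,a_2]>0$. By (6), $\int_{a_1/2}^{a_2}\Delta/\ell\ge c$, and Cauchy–Schwarz gives the lower bounds. The upper bounds follow from (6), $\mu(0,\infty)=f(0)$ and $\int a\,\mu(da)=1/2$.

b. The region $rx\le\delta$ contributes at most $A(2\delta)\le4A(\delta)$. Elsewhere $rx/\ell\ge1/2$.

c. The second inequality holds pointwise. For the first, let $\ell',\Delta'$ correspond to $\delta'$. The region $x\le4\delta'$ contributes at most $8r^2\le CB(r,\delta)$. For $x>4\delta'$, (6) and Cauchy–Schwarz give
$$\Delta'(x)^2\le8\ell'(x)\int_{|z-x|\le\ell'(x)}\frac{\Delta(z)^2}{\ell(z)^2}\,dz.$$
In this integral $z\asymp x$. Multiply by $r^2x^2/\ell'(x)^2$ and integrate over $x$.

d. By Fubini's theorem,
$$B(\rho,0)\le2\rho\int a\,\nu[a,(1+\rho)a]\,\nu(da).$$
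The part $a<2x_0$ is at most $4f(0)\rho x_0$. For $a\ge2x_0$, every $x\in[a-\ell(a)/4,a)$ satisfies $x\ge a/2\ge x_0$ and $[a,(1+\rho)a]\subset I_x$. The integral of $rx/\ell(x)$ over these $x$ is at least $ra/8$. Fubini's theorem gives the claim. ∎

**Lemma 2** *Suppose the transition density is bounded below on $W_0$. Consider a stretch of at least $cn$ consecutive times. Let $\vartheta\in\mathcal H(\gamma,C)$, and let $\vartheta_0$ be a function known at the start of the stretch. Suppose observable adapted variables $\zeta_t$ satisfy, whenever $Y_{t-1}\in W_0$,*
$$\big|E(\zeta_t\mid\text{past})-(\vartheta-\vartheta_0)(Y_{t-1})\big|\le a,\qquad E(\zeta_t^2\mid\text{past})\le V.$$
*If $a\to0$, $a^2\le V$ and $na^{2+1/\gamma}\ge V\log^2n$, then some estimator satisfies $\sup_{W_0}|\hat\vartheta-\vartheta|\le Ca$ with probability $1-O(n^{-2})$.*

*Proof.* Truncate $\zeta_t$ at $\pm V/a$. This changes its conditional mean by at most $a$. Divide $W_0$ into cells of length $h\asymp a^{1/\gamma}$, so that $nh\ge c\log^2n$. Divide each cell into $2d+1$ equal parts, where $d=\lceil\gamma\rceil-1$.

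A binomial comparison shows that each part receives at least $N=\lfloor cnh\rfloor$ visits, except with probability $e^{-cnh}$. Keep the first $N$ visits to each part. This selection is predictable. In each cell, fit a polynomial of degree $d$ to $\vartheta_0(Y_{t-1})+\zeta_t$ by least squares.

Since $d+1$ of the parts are mutually separated, the normalised Gram matrix in rescaled coordinates has eigenvalues at least $c$. Bias and polynomial approximation therefore contribute $O(a)$. By the inequality of Freedman (1975), each martingale sum in the normal equations exceeds $Na$ with probability at most $2e^{-cNa^2/V}\le2e^{-c\log^2n}$. A union bound over the $O(n)$ cells completes the proof. ∎

The next lemma gives estimating functions that are insensitive to the mean to high order. For that general idea see Waterman and Lindsay (1996) and Mackey, Syrgkanis and Zadik (2018). The shifting argument follows Borwein and Erdélyi (2006).

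**Lemma 3** *Fix an integer $K\ge1$ and numbers $M\ge1$, $\Gamma>8KM$. Let $\tilde\mu$ be a positive measure on $[-\Gamma,\Gamma]$ with total mass at most $M$ and $\tilde\mu[-1,1]\ge1$. There is a smooth $\Phi_0$, supported in $(-\Gamma/2,\Gamma/2)$, with*
$$\int\Phi_0^{(i)}d\tilde\mu=1\{i=1\},\qquad 0\le i\le K.$$
*Its derivatives up to order $K+1$ can be bounded uniformly in $\tilde\mu$.*

*Proof.* Suppose these $K+1$ functionals are linearly dependent. Then on $(-\Gamma/2,\Gamma/2)$ the measure solves a non-trivial differential equation with constant coefficients and order at most $K$. It therefore has a density $p$ there, belonging to a translation-invariant space of analytic functions of dimension at most $K$.

Take an Auerbach basis $(e_i)$ of this space for the norm of $L^1[0,\Gamma/4]$. Every element $v$ satisfies $|v(x)|\le\|v\|_1\sum|e_i(x)|$, and $\sum|e_i|\le4K/\Gamma$ at some point of $[0,\Gamma/4]$. Applying this to translates of $p$ gives $p\le4KM/\Gamma<1/2$ on $[-1,1]$. This contradicts $\tilde\mu[-1,1]\ge1$.

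So for each $\tilde\mu$ there are $K+1$ test functions on which the functionals form an invertible matrix. Its inverse is bounded on a weak neighbourhood of $\tilde\mu$. The class of measures is weakly compact, and a finite subcover gives the uniform bound. ∎

For $p=0,1$ define
$$\mathcal I_p=\int_{\Lambda^3\delta}^\infty x^{2p}\frac{\Delta(x)^2}{\ell(x)^2}\,dx.$$

**Lemma 4** *Assume C1. Let $r,\delta\in[n^{-1},\Lambda^{-3}]$, with $\delta=0$ also allowed when $p=1$. If $\mathcal I_p\ge\Lambda^4$, there is a function $\psi_p$ with the following property. For all $|u|\le e^L\delta$ and $|\rho|\le r$, the variable $Z=u+e^\rho\varepsilon$ satisfies $E\psi_p(Z)^2\le\Lambda^5/\mathcal I_p$ and, for $p=0$ and $p=1$ respectively,*
$$|E\psi_0(Z)-u|\le C\delta/\Lambda,\qquad |E\psi_1(Z)-\rho|\le Cr/\Lambda.$$

*Proof.* *Step 1: locating the information.* Put $\lambda(x)=\mu(I_x)/\ell(x)$. The integrand of $\mathcal I_p$ is at most
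$$x^{2p}\lambda(x)^2/f(x)\le n^2\mu(I_x)\le n^2f(x).$$
Points outside $[n^{-3},n^3]$, and points with $\mu(I_x)<n^{-6}$, therefore contribute $o(1)$. At the remaining points, $x$, $\lambda(x)$ and $f(x)$ lie in $[n^{-10},n^{10}]$.

A dyadic decomposition gives numbers $X,\lambda,F$ and a set $G\subset[X,2X)\cap[\Lambda^3\delta,\infty)$ of remaining points, on which $\lambda(x)\ge\lambda$ and $f(x)\le F$, such that
$$\mathcal I_p\le C(\log n)^3X^{2p}|G|\lambda^2/F,\qquad |G|\lambda\le F.\tag{7}$$
The second inequality follows from (6), because $\int_G\lambda(x)dx\le\mu(\inf G,\infty)\le F$.

*Step 2: choosing intervals.* If $p=0$, take $\Gamma=4$ and $M=4^{14/\eta}$. If $p=1$, take $K=\lceil1/\eta\rceil$, choose $\Gamma$ with $\Gamma^\eta>8K$, and set $M=\Gamma^{1-\eta}$. Put
$$\tau_i=\Gamma^i\Lambda(\delta+2rX),$$
so that $X/n\le\tau_0\le4X/\Lambda^2$. Write $[x\pm t]$ for $[x-t,x+t]$.

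For $x\in G$, let $i(x)$ be the least $i\ge0$ with $\mu[x\pm\tau_{i+1}]\le M\mu[x\pm\tau_i]$. It exists because $\mu$ is finite. If $i\le i(x)$ and $\tau_i\le X$, then $\Gamma^i\le n$, and hence
$$\mu[x\pm\tau_i]\ge M^i\frac{\lambda\tau_0}{2\Lambda}\ge\frac{\lambda\tau_i}{2\Lambda^2}.\tag{8}$$

We claim that $\tau_{i(x)+1}\le X/\Lambda$. For $p=0$, the bound $M^{i(x)}n^{-6}\le f(0)$ gives $\Gamma^{i(x)}\le\Lambda^{1/2}$, which suffices. For $p=1$, suppose the claim fails. Then some $i\le i(x)$ has $X/(\Gamma\Lambda)<\tau_i\le X/\Lambda$. Since $\mu[x\pm\tau_i]\le f(X/2)\le1/X$, (8) gives $\lambda X^2\le C\Lambda^3$. By (7), $\mathcal I_1\le C\Lambda^3\log^3n$, a contradiction.

The Vitali covering lemma now gives finitely many points $z_j\in G$, with $t_j=\tau_{i(z_j)}$, such that the intervals $[z_j\pm\Gamma t_j]$ are disjoint and $\sum t_j\ge c|G|$. Put
$$\mu_j=\mu[z_j\pm t_j],\qquad \iota_j=\frac{\mu_j^2}{t_j(F+\mu_j)}.$$
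Then
$$\sum\iota_j\ge c\Lambda^{-4}|G|\lambda^2/F.\tag{9}$$
If every $\mu_j\le F$, this follows from (8) by summation. Otherwise some $\iota_j\ge\mu_j/(2t_j)\ge\lambda/(4\Lambda^2)$, and we use $|G|\lambda\le F$.

*Step 3: one function for each interval.* On $[z_j\pm\Gamma t_j]$ we have $f\le F+M\mu_j$, and the map $a\mapsto u+e^\rho a$ moves points by at most $Ct_j/\Lambda$. For smooth $\varphi$ supported in $[z_j\pm\Gamma t_j/2]$, Fubini's theorem gives
$$E\varphi'(Z)=e^{-\rho}\int\varphi(u+e^\rho a)\,\mu(da).\tag{10}$$

For $p=0$, take such a $\varphi$ with $0\le\varphi\le1$, equal to 1 on $[z_j\pm t_j]$, and with $|\varphi'|\le C/t_j$. Let $T=\int\varphi\,d\mu\ge\mu_j$. By (10), $\partial_uE\varphi(Z)=T\{1+O(1/\Lambda)\}$. By symmetry of $f$, the function
$$\chi_j(z)=\{\varphi(z)-\varphi(-z)\}/(2T)$$
satisfies $E\chi_j(Z)=u\{1+O(1/\Lambda)\}$.

For $p=1$, apply lemma 3 to $\mu/\mu_j$ in the coordinate $(a-z_j)/t_j$. Put $\Phi(z)=(t_j/\mu_j)\Phi_0((z-z_j)/t_j)$. In (10), replace the displacement $u+(e^\rho-1)a$ by its value at $a=z_j$, which costs $O(rt_j)$. Taylor expansion to order $K$ then gives
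$$E\Phi'(Z)=e^{-\rho}\big\{u+(e^\rho-1)z_j+O(t_j\Lambda^{-K}+rt_j)\big\}.$$
By symmetry, $E\Phi'(-Z)$ has the same expansion with $-u$. Since $\Lambda^{-K}\le r$ and $t_j\le X/\Lambda$, the function
$$\chi_j(z)=\{\Phi'(z)+\Phi'(-z)\}/(2z_j)$$
satisfies $E\chi_j(Z)=\rho+O(r/\Lambda)$.

In both cases $E\chi_j(Z)^2\le C/(X^{2p}\iota_j)$, and the $\chi_j$ have disjoint supports. Set $\psi_p=\sum\iota_j\chi_j/\sum\iota_j$. It retains the bias bound, and its second moment is at most $C/(X^{2p}\sum\iota_j)$. Now apply (7) and (9). ∎

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 5** *Two Markov chains have the same initial law. Their transition laws agree from states outside $W$, and have $H^2\le\epsilon$ from states in $W$. If both chains satisfy $P(Y_t\in W)\le Ch$ for every $t$, then their laws up to time $n$ have $H^2\le Cnh\epsilon$.*

*Proof.* By Cauchy–Schwarz, the $t$-th transition reduces the Hellinger affinity by at most $\frac\epsilon2\{P(Y_{t-1}\in W)Q(Y_{t-1}\in W)\}^{1/2}$. Sum over $t$. ∎

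*The estimator.* Divide the sample into $\lceil4/\eta\rceil+2$ stretches of nearly equal length. On the first, apply lemma 2 to $\zeta_t=Y_t$ with $a=\Lambda^{1/2}n^{-\alpha/(2\alpha+1)}$ to estimate $m$. On the second, apply it to $\zeta_t=|Y_t-\hat m(Y_{t-1})|/E|\varepsilon|$ with $a=C\Lambda^{1/2}n^{-\beta/(2\beta+1)}$ to estimate $\sigma$. Its bias condition holds because $\alpha\ge\beta$. We always clip $\hat s$ to $[-L,L]$. This gives $|\hat m-m|\le\delta$ and $|\hat s-s|\le r$ on $W_0$, with
$$\delta=\Lambda n^{-\alpha/(2\alpha+1)},\qquad r=\Lambda n^{-\beta/(2\beta+1)}.$$

Put $k=8+1/\beta$. On each further stretch, form the residuals $Z_t=\{Y_t-\hat m(Y_{t-1})\}e^{-\hat s(Y_{t-1})}$ for $Y_{t-1}\in W_0$. Conditionally on the past, they have the form required in lemma 4. Perform the first applicable step:

- If $n\delta^{2+1/\alpha}\mathcal I_0\ge\Lambda^k$, update $\hat m$ by lemma 2 with $\zeta_t=e^{\hat s(Y_{t-1})}\psi_0(Z_t)$ and $a=C\delta/\Lambda$. Replace $\delta$ by $\delta/\Lambda^{1/2}$.
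- If $nr^{2+1/\beta}\mathcal I_1\ge\Lambda^k$, update $\hat s$ by lemma 2 with $\zeta_t=\psi_1(Z_t)$ and $a=Cr/\Lambda$. Replace $r$ by $r/\Lambda^{1/2}$.

Each condition implies $\mathcal I_p\ge\Lambda^6$ and the sample-size requirement of lemma 2. Also $a^2\le V$, since $\delta^2\mathcal I_0,\ r^2\mathcal I_1\le1/2$. By lemma 1a, the conditions imply $f(0)n\delta^{1+1/\alpha}\ge\Lambda^k$ and $nr^{1+1/\beta}\ge\Lambda^k$ respectively. Therefore, throughout,
$$n^{-\frac\alpha{\alpha+1}}\le\delta\le\Lambda n^{-\frac\alpha{2\alpha+1}},\qquad n^{-\frac\beta{\beta+1}}\le r\le\Lambda n^{-\frac\beta{2\beta+1}}.\tag{11}$$

The sequence of pairs $(r,\delta)$ is deterministic and stops within $4/\eta$ steps. At the final pair, with $h_m=\delta^{1/\alpha}$ and $h_s=r^{1/\beta}$,
$$nh_m\,\delta^2\mathcal I_0<\Lambda^k,\qquad nh_s\,r^2\mathcal I_1<\Lambda^k.\tag{12}$$
The total failure probability is $O(n^{-2})$, so $\mathcal R_n\le Cr$.

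*Upper bound for known mean.* Take $\hat m=m$ and $\delta=0$, and use only the second step. Then (12) reads $nr^{1/\beta}B(r,0)<\Lambda^k$. Hence $\mathcal R_n^0\le Cr\le C\Lambda^{k\beta}r_n$.

*Lower bound for known mean.* We describe a setting used in all the lower bounds. Fix a constant $m_0\ne y$ with $|m_0|\le L/2$, and put $W=[y-4h,y+4h]$. Let $\theta\in\mathcal H(\beta,L)$ be supported in $[y-h,y+h]$, with $0\le\theta\le h^\beta/2$ and $\theta(y)=ch^\beta$. We compare $s=0$ with $s=\theta$, always taking $m=m_0$ outside $W$.

Every transition enters $W$ with probability $O(h)$. The stationary law is therefore within $O(h)$ in total variation of $f(\cdot-m_0)$ conditioned on $W^c$. We may start all chains from this law.

Let $v\in L^2$ be even and non-increasing on $[0,\infty)$, and let $|u|\le\delta$, $0\le\rho\le r/2$. Treating the shift and the dilation separately gives
$$\|v(e^{-\rho}(\cdot-u))-v\|_2^2\le C\int_0^\infty\{v(x)-v(x+\ell(x))\}^2dx.\tag{13}$$

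Now take $m\equiv m_0$ and $h=c_1r_n^{1/\beta}$. By (13) with $\delta=0$ and lemma 1a, the transitions have $H^2\le CB(r_n,0)$. By lemma 5, the samples have $H^2\le Cc_1$. For small $c_1$, Le Cam's two-point bound gives $\mathcal R_n^0\ge cr_n$. ∎

### Proof of the upper bounds in theorems 2 and 3

Let $(r,\delta)$ be the final pair. Since $\ell^2\le2\delta^2+2r^2x^2$, (12) gives
$$\int_{\Lambda^3\delta}^\infty\Delta^2\le\frac{2\Lambda^k}{n}\Big(\frac1{h_m}+\frac1{h_s}\Big).\tag{14}$$

Suppose $r_n\le r/2$, and apply lemma 1d with $\rho=r_n$ and $x_0=\Lambda^3\delta$. Bound its integral by Cauchy–Schwarz, (12) and (14). For its last term use $nh_sr\delta\le\Lambda^{2+1/\beta}$, which follows from (11) and $\alpha\ge\beta$. We obtain
$$\frac1{nr_n^{1/\beta}}=B(r_n,0)\le C\,\frac{r_n}{r}\,\frac{\Lambda^k}{nh_s}\Big(1+\frac{h_s}{h_m}\Big)^{1/2}.$$
Thus, whether or not $r_n\le r/2$,
$$(r/r_n)^{1+1/\beta}\le C\Lambda^k(1+h_s/h_m)^{1/2}.\tag{15}$$
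By (11),
$$h_s/h_m\le\Lambda^{1/\beta}n^{\frac1{\alpha+1}-\frac1{2\beta+1}}.$$
Hence $r\le r_nn^{\kappa+O(\eta)}$. With theorem 1, this proves the inequality in theorem 3.

Now assume C4. If $h_s\le h_m$, then (15) gives $r\le n^{O(\eta)}r_n$, and lemma 1c gives $r_n\le C\bar r_n$.

If $h_s>h_m$, apply C4 at $\Lambda^3\delta$. Bound an increment of that length by $\lceil\Lambda^3\rceil$ increments of length $\delta$. Minkowski's inequality and (14) yield
$$A(\delta)\le A(\Lambda^3\delta)\le C\Lambda^7\int_{\Lambda^3\delta}^\infty\Delta^2\le\frac{n^{O(\eta)}}{nh_m}.$$
So $\delta\le n^{O(\eta)}\delta_n$. Also $B(r,\delta)\le r^2\mathcal I_1+\Lambda^6r^2\le2\Lambda^k/(nh_s)$. By lemma 1c, $nh_sB(r,\delta_n)\le n^{O(\eta)}$.

In both cases $r\le n^{O(\eta)}\bar r_n$. ∎

### Proof of the lower bounds in theorems 2 and 3

We compare two mixtures over the mean. Mixtures over independent local perturbations are standard; see Robins *et al* (2009). Here the perturbations overlap, so that there is blur at every point, and monotonicity replaces differentiability of the likelihood.

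Redefine
$$\delta=\delta_n,\qquad b=\delta^{1/\alpha},\qquad h=\bar r_n^{1/\beta}/\Lambda^2,\qquad r=h^\beta,$$
and write $A=A(\delta)$, $B=B(r,\delta)$. Then
$$nbA=1,\qquad nhB\le\Lambda^{-2}.\tag{16}$$
We show that $\mathcal R_n\ge cr$. If $h\le b$, lemma 1b gives $nhB(r,0)\le8$. Then $r\le Cr_n$ and theorem 1 applies. So assume $b<h$. Since $\alpha\ge\beta$, this implies $\delta\le r$.

*Step 1: the prior.* Let $V_j=[y+jb,y+(j+1)b)$, keeping those $j$ for which $V_j$ meets $[y-h,y+h]$. Let $\phi$ be smooth, with values in $[0,1]$, equal to 1 on $[0,1]$ and supported in $(-\frac12,\frac32)$. Put $\phi_j(x)=\phi((x-y)/b-j)$. Under both $s=0$ and $s=\theta$, take
$$m=m_0+u,\qquad u=\sum_jU_j\phi_j,\tag{17}$$
with $U_j$ independent and uniform on $[-c\delta,c\delta]$. For small $c$, we have $m\in\mathcal H(\alpha,L)$, $|u|\le\delta$, and $u=0$ outside $W$.

*Step 2: reduction to a Poisson process.* Fix $0<x_*<|y-m_0|/3$. By C2, $f(2x_*)>0$. Write $f=f_1+f_2$ with $f_2=\min\{f,f(x_*)\}$. Replace the transition density $e^{-s}f(e^{-s}(z-u))$ of $Y_t-m_0$ by
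$$\tilde f_{u,s}(z)=e^{-s}f_1(e^{-s}(z-u))+f_2(z).$$

Adding a common non-negative function decreases Hellinger distance, so we can bound the cost using (13) with $v=\sqrt{f_2}$. The increments of this function are at most $\Delta(x)$ and vanish for $x<x_*/2$. For $x\ge x_*/2$ we have $rx/\ell\ge c$, because $\delta\le r$. So the replacement has $H^2\le CB$. By lemma 5 and (16), it changes the law of the sample by $o(1)$.

Outside $[-2x_*,2x_*]$ we have $\tilde f_{u,s}=f$. Inside, both are bounded above and below. In particular, the modified chain enters $W$ with the same sub-density $f(\cdot-m_0)$ from every state. The indicators $1\{Y_t\in W\}$, $t\ge1$, are therefore i.i.d., with a law free of $(u,s)$.

Given these indicators, only the pairs $(Y_{t-1},Y_t)\in W\times W^c$ have a law depending on $(u,s)$. They are i.i.d., with density proportional to $f(x-m_0)\tilde f_{u(x),s(x)}(x'-m_0)$ on $W\times W^c$. A Poisson process on $W\times\mathbb R$ with intensity
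$$w(x)\tilde f_{u(x),s(x)}(z),\qquad w(x)=4nf(x-m_0),$$
supplies enough such pairs, with $x'=z+m_0$, with probability tending to one. Here we use $nh>1/A\to\infty$. It suffices to show that the two mixtures of Poisson processes have Hellinger distance $o(1)$.

*Step 3: independent blocks.* Change $s$ from 0 to $\theta$ in two stages, first on the even $V_j$ and then on the odd $V_j$. By the triangle inequality it is enough to treat each stage separately. By convexity of $H^2$ we may condition on the $U_j$ of the other parity. The remaining $\phi_j$ have disjoint supports, so the processes over these supports are independent.

Fix one such $j$. Given $U_j=v$, write the intensities before and after the change as $w(f+a_v)$ and $w(f+a_v+d_v)$. The function $d_v$ vanishes unless $x\in V_j$. Define
$$\langle a,a'\rangle=\int_{\operatorname{supp}\phi_j}\int_{-2x_*}^{2x_*}\frac{w(x)\,a(x,z)\,a'(x,z)}{f(z)}\,dz\,dx.$$
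By (13) applied to $f_1$, lemma 1b and (16), the squared norms of $a_v$ and $d_v$ are at most $Cnb(A+B)\le C$.

Let $\mathcal L_0,\mathcal L_1$ be the two mixture likelihood ratios relative to the intensity $wf$, and let $E_0$ denote expectation under that intensity. The product of the likelihood ratios for $w(f+a)$ and $w(f+a')$ has expectation $\exp\langle a,a'\rangle$. We use the identity
$$e^{p+p'+\omega}-e^p-e^{p'}+1=e^{p+p'}(e^\omega-1)+(e^p-1)(e^{p'}-1).$$
With $v,v'$ independent copies of $U_j$, it gives
$$E_0(\mathcal L_1-\mathcal L_0)^2\le C\,E_{v,v'}\big\{|\langle d_v,d_{v'}\rangle|+|\langle d_v,a_{v'}\rangle\langle a_v,d_{v'}\rangle|\big\}.\tag{18}$$

*Step 4: the effect of blurring.* For $0\le\rho\le r/2$, put $D(z)=e^{-\rho}f_1(e^{-\rho}z)-f_1(z)$. We claim that, for all $|u|,|u'|\le\delta$,
$$\int\{E_v|D(z-v)|\}^2dz\le CB,\qquad \int|D(z-u)|\,|f_1(z-u')-f_1(z)|\,dz\le C\sqrt{AB}.\tag{19}$$

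Write $D=D_1+D_2$, where
$$D_1(z)=\{f_1(e^{-\rho}z)-f_1(z)\}\,1\{4\delta\le|z|\le\delta/r\}\ge0.$$
Then $\|D_2\|_2^2\le CB$. Indeed, the factor $e^{-\rho}$ contributes $O(r^2)$, and the region $|z|>\delta/r$ contributes $O(B)$ by (2). The region $|z|<4\delta$ contributes at most
$$C\int_0^{4\delta}\{f(e^{-\rho}z)-f(z)\}\,dz\le Cr\delta\le Cr^2.$$

Put $\bar D(x)=\delta^{-1}\int_{x-\delta}^{x+\delta}D_1$. For $x\ge0$ this vanishes unless $3\delta\le x\le\delta/r+\delta$. In that range, $D_1(z)\le\mu(e^{-\rho}z,z]$ and Fubini's theorem give
$$\bar D(x)\le\frac{2rx}{\delta}\{f(x-2\delta)-f(x+\delta)\}\le C\sum_{i=0}^2\frac{r\cdot(x-i\delta)}{\ell(x-i\delta)}\,\Delta(x-i\delta).$$
Hence $\|\bar D\|_2^2\le CB$. Since $E_vD_1(z-v)\le C\bar D(z)$, the first bound in (19) follows.

For the second bound, the contribution of $D_2$ is controlled by Cauchy–Schwarz and (13) with $r=0$. If $z\ge4\delta$ and $|x-z|\le\delta$, monotonicity gives
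$$|f_1(z+u-u')-f_1(z+u)|\le f(x-3\delta)-f(x+3\delta).$$
Averaging over $x$, and treating negative $z$ in the same way, bounds the contribution of $D_1$ by
$$\int_{3\delta}^\infty\bar D(x)\{f(x-3\delta)-f(x+3\delta)\}\,dx\le C\sqrt{B\,A(6\delta)}\le C\sqrt{AB}.$$
This proves (19).

On $V_j$ we have $\phi_j=1$, and $s=0$ before the change. Thus $d_v=D(z-u_0-v)$ and $a_v=f_1(z-u_0-v)-f_1(z)$ there, where $\rho=\theta(x)$ and $u_0(x)$ is the conditioned part of (17). By (16), (18) and (19),
$$E_0(\mathcal L_1-\mathcal L_0)^2\le C\{nbB+(nb)^2AB\}\le CnbB.$$

*Step 5: conclusion.* The ratio $1+a_v/f$ is bounded above and below. For every fixed $N$, Jensen's inequality and the Poisson exponential formula give
$$E_0\mathcal L_0^{-N}\le\sup_v\exp\{C_N\langle a_v,a_v\rangle\}\le C_N'.$$
Splitting according to whether $\mathcal L_0\ge1/\Lambda$, we obtain
$$E_0(\sqrt{\mathcal L_1}-\sqrt{\mathcal L_0})^2\le\Lambda E_0(\mathcal L_1-\mathcal L_0)^2+E_0\big[|\mathcal L_1-\mathcal L_0|\,1\{\mathcal L_0<1/\Lambda\}\big]\le C\Lambda nbB+C_N''\Lambda^{-N/2}.$$
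There are at most $Ch/b\le Cn$ blocks. For $N>2/\eta$, their squared Hellinger distances sum to at most $C\Lambda nhB+o(1)=o(1)$.

The two mixtures are therefore asymptotically indistinguishable, while their values of $s(y)$ differ by $cr$. Hence $\mathcal R_n\ge c\Lambda^{-2\beta}\bar r_n$, which proves theorem 2.

Equality in theorem 3 now follows from example 2 when $\alpha<2\beta$. When $\alpha\ge2\beta$ it follows from $\mathcal R_n\ge\mathcal R_n^0$. ∎

### Proof of proposition 1

The function $g$ is Lipschitz on some interval $[0,x_*]$. The region $x\le\delta$ contributes $O(\delta^3)$ to $A(\delta)$, so lemma 1a gives C4. It remains to prove $\bar r_n\le Cr_n$. For this it suffices that $B(\bar r_n,0)\le CB(\bar r_n,\delta_n)$.

If $\delta_n>\bar r_n$, then $\alpha\ge\beta$ and (3) give $A(\delta_n)\le B(\bar r_n,\delta_n)$, and lemma 1b applies. If $\delta_n\le\bar r_n$, the weight in (2) is bounded below on $x\ge x_*/2$. The remaining region contributes $O(\bar r_n^2)$ to $B(\bar r_n,0)$. ∎

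### Proof of (4) and (5)

Let $\Delta_j(x)$ be the decrease of $S((\cdot-x_j)/w_j)$ over $I_x$. It vanishes for $x>2x_j$ and is at most $C\ell/(\ell+w_j)$. By (6),
$$\int\frac{x^2\Delta_j^2}{\ell^2}\le C\sup_{x\le2x_j}\frac{x^2}{\ell(x)+w_j}\le\frac{Cx_j^2}{\ell(x_j)+w_j}.$$
The Gaussian term contributes $O(1)$, so Minkowski's inequality gives the upper bound in (4).

If $x_j\ge2\delta$, then $\Delta_j$ is supported in a subinterval of $[x_j/4,2x_j]$ of length at most $\ell(x_j)+w_j$. When $r=0$ this subinterval lies in $[\delta,\infty)$. By (6), $\int\Delta_j/\ell\ge1/2$. Since $\Delta\ge cj^{-2}\Delta_j$, Cauchy–Schwarz gives both lower bounds. ∎

### Proof of theorem 4

Take the density of example 3.

*Known mean.* Let $j=\lceil\log_2n\rceil$ and $n^{-1}\le r\le\Lambda^{-3}$. Choose a smooth $\varphi$ supported in $[-4r,4r]$, with $\varphi(v)=v$ on $[-2r,2r]$ and $|\varphi'|\le C$. Put
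$$\psi(z)=p_j^{-1}(\varphi+\varphi')(\log|z|+j^2).$$
Since $-\log|U|$ is standard exponential, integration by parts gives $E(\varphi+\varphi')(v+\log|U|)=\varphi(v)$.

For $|\rho|\le r$, the $j$-th component therefore contributes exactly $\rho$ to $E\psi(e^\rho\varepsilon)$. The normal component contributes $O(j^2e^{-j^2})$, and the others contribute zero. The density of $\log|\varepsilon|$ is at most 1, so $E\psi(e^\rho\varepsilon)^2\le Cr\log^4n$.

Lemma 2 and the initial estimate of $\sigma$ do not use boundedness of $f$. Run the known-mean iteration with $\psi$ in place of $\psi_1$. It reduces $r$ by $\Lambda^{1/2}$ as long as $n(r/\Lambda)^{2+1/\beta}\ge r\log^7n$. It ends with $r\le n^{-\beta/(\beta+1)+O(\eta)}$.

*Unknown mean.* Take $r=h^\beta=n^{-\beta/(2\beta+1)}/\Lambda$, and use the prior (17) with $b=n^{-3}$ and $\delta=b^\alpha$. Since $m_0\ne y$, the transition densities are bounded on $W$. The probability that two visits to $W$ fall within $2b$ of each other is $O(n^2b)=o(1)$. Until this happens, no $U_j$ is used twice. At a cost $o(1)$ in total variation, we may therefore redraw the $U_j$ at every step, which gives a Markov chain.

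Wherever $\theta(x)\ne0$, some $\phi_i(x)=1$. The transition then contains an independent summand uniform on $[-c\delta,c\delta]$. Condition on the component of $\varepsilon$, and put $J=\lceil(\log n)^{2/3}\rceil$.

- For the normal component, the two transitions have $H^2\le Cr^2$.
- For $j\le J$, the change of scale is a shift of $\xi$ by at most $2^jr$, so $H^2\le C4^Jr^2$.
- For $j>J$, the uniform summand makes the total variation distance at most $Ce^{-J^2}/\delta\le n^{-2}$.

By convexity, the transitions have $H^2\le n^{o(1)}r^2$. By lemma 5, the samples have $H^2\le n^{1+o(1)}hr^2\to0$. Hence $\mathcal R_n\ge cr$. ∎
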